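\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Sharp Smoothness Thresholds for the Outer Function in\\
Composite Proximal Alternating Linearized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite proximal alternating linearized minimization (CPALM) treats $p$ terms
$\phi_j\circ\psi_j$, each on its own block of variables, by replacing the concave,
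differentiable outer functions $\phi_j$, with $0<\phi_j'<\infty$, by their tangents.
Its bounded sequences are known to converge when the objective has the
Kurdyka--{\L}ojasiewicz (KL) property and the derivatives $\phi_j'$ are locally Lipschitz.
We determine how far the last hypothesis can be weakened. For every such outer function whose
derivative is not locally Lipschitz, we construct a KL problem on which the iterates are bounded
and accumulate along a whole circle. If the derivatives are $\alpha$-H\"older and the objective has
KL exponent $\theta$, then convergence of bounded sequences is guaranteed exactly when
$\theta<2/(3-\alpha)$ for $p=1$, and exactly when $\theta<(1+\alpha)/2$ for $p\ge2$.
Both thresholds come from a necessary and sufficient integral test for general moduli of continuity.
\end{abstract}

\section{Introduction}
We study problems of the type
\begin{equation}\label{prob}
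\min_{z=(x,y_1,\dots,y_p)}\ F(z):=f(x)+\sum_{j=1}^p g_j(y_j)+H(z),\qquad g_j=\phi_j\circ\psi_j,
\end{equation}
where $f$ is lower semicontinuous, $H$ is smooth, each $\psi_j\ge0$ is convex and Lipschitz on its
domain, and each $\phi_j$ is concave and differentiable on $[0,\infty)$ with $0<\phi_j'<\infty$.
The PALM method of Bolte, Sabach and Teboulle \cite{BST} needs the proximal maps of the $g_j$.
Yashtini \cite{Y} avoids them by using, at iteration $k$, the convex function
\[
w_j^k\,\psi_j,\qquad w_j^k:=\phi_j'(\psi_j(y_j^k)),
\]
in place of $g_j$. The main theorem of \cite{Y} states that bounded sequences of the resulting
method, CPALM, converge to a critical point if $F$ is a KL function and the $\phi_j'$ are locally
Lipschitz. The second hypothesis is needed neither to run the method nor to prove descent.
It serves only to bound the change of the weights by the step length.

Such a hypothesis is common for reweighted methods. It appears in Ochs et al.\ \cite{ODBP}, in
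Yu and Pong \cite{YP}, and in Repetti and Wiaux \cite{RW}, whose composite model is the one used
in \cite{Y}; see \cite{La} for a recent block-coordinate framework. In difference-of-convex
programming, one similarly asks that one of the two components have a locally Lipschitz gradient
\cite{WCP,Niu}. Banert and Bo\c{t} \cite{BB} and Liu, Pong and Takeda \cite{LPT} need no smoothness
of the concave part. They assume instead the KL property of an auxiliary function that contains a
convex conjugate. This holds when all the data are semialgebraic, but it is not a hypothesis on $F$
alone. To our knowledge, it has not been decided how much smoothness of $\phi_j$ is needed when the
KL property is assumed only for $F$, as in \cite{Y}.

In this work we answer this question for the Gauss--Seidel form of CPALM, under the remaining
assumptions of \cite{Y}, which are recalled in Section~\ref{sec:method}.
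\begin{itemize}
\item[(a)] Fix $p$ and an outer function $\phi$. Bounded sequences converge on every KL problem
with $\phi_1=\dots=\phi_p=\phi$ if and only if $\phi'$ is locally Lipschitz
(Theorem~\ref{thm:every}).
\item[(b)] Suppose that the $\phi_j'$ are locally $\alpha$-H\"older, $0<\alpha\le1$, and that $F$
has KL exponent $\theta$. Bounded sequences converge on every such problem if and only if
\[
\theta<\frac{2}{3-\alpha}\quad(p=1),\qquad\qquad \theta<\frac{1+\alpha}{2}\quad(p\ge2).
\]
Below these thresholds, for $\alpha<1$ and $\theta\ge1/2$, we also find the exact worst-case order
of the objective gap (Corollary~\ref{cor:holder}).
\item[(c)] If $p=1$ and $\theta<2/3$, the hypothesis on $\phi_1'$ can be dropped altogether. For
$p\ge2$ it cannot be dropped even when $\theta=1/2$ (Corollary~\ref{cor:end}).
\end{itemize}
Statements (b) and (c) follow from one integral test (Theorems~\ref{thm:conv} and~\ref{thm:sharp}).
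For comparison, inserting a H\"older bound in the subgradient estimate of \cite{Y} covers only
$\theta<\alpha$. In our examples $f=0$, each $g_j$ is linear on its domain, and every critical point
is a global minimizer. The function $H$ is obtained by interpolation, and we do not claim that it
can be taken semialgebraic.

The two thresholds arise as follows. A weight is a bounded scalar, so it cannot move quickly in one
direction for long. When it turns around, its block is close to a point that is almost critical for
that block. With one weight, the KL inequality then forces a substantial decrease of $F$. Two
weights can turn at different times, which is cheaper. Further weights do not lower the threshold.

Section~\ref{sec:prelim} collects notation and quoted results, and Section~\ref{sec:method} states
the method. Section~\ref{sec:theory} proves convergence under the integral test.
Section~\ref{sec:examples} constructs the examples, and Section~\ref{sec:end} closes the paper.

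\section{Notation and Preliminaries}\label{sec:prelim}
All norms are Euclidean, and $\Delta u^k:=u^k-u^{k-1}$. The letters $c$ and $C$ denote positive
constants that may change from line to line.

\subsection{Subdifferential and Critical Points}
We write $\partial$ for the limiting subdifferential and $\|\partial F(z)\|_-:=\dist(0,\partial F(z))$.
A point is critical if $0\in\partial F(z)$. We use Fermat's rule and the rules for separable sums
and for adding a smooth or locally Lipschitz function \cite[8.8, 10.1, 10.5, 10.10]{RoW}. In particular,
$\partial F=\nabla H+\partial f\times\partial g_1\times\dots\times\partial g_p$.
Let $\psi\ge0$ be convex and Lipschitz on its domain, and let $\phi$ be differentiable with
$\phi'>0$. The first-order expansion of $\phi$ at $\psi(y)$ gives
\begin{equation}\label{chain}
\phi'(\psi(y))\,\partial\psi(y)\subset\partial(\phi\circ\psi)(y).
\end{equation}

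\subsection{The KL Property and Moduli of Continuity}
\begin{definition}{\bf (KL property and gauges)}
The function $F$ has the KL property at $\bar z$ if there are $\eta>0$ and a continuous concave
function $\chi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\chi(0)=0$ and $\chi'>0$, such that
\[
\chi'(F(z)-F(\bar z))\,\|\partial F(z)\|_-\ge1
\]
for all $z$ near $\bar z$ with $0<F(z)-F(\bar z)<\eta$. It is a KL function if this holds at every
point of $\dom\partial F$.

A \emph{gauge} is a continuous nondecreasing function $\kappa:(0,\infty)\to(0,1]$ with
$\kappa(s)\le\sqrt s$ and $\int_0^1ds/\kappa(s)<\infty$. The KL property holds \emph{with gauge
$\kappa$} if one can take $\chi'=C/\kappa$, and \emph{with exponent} $\theta\in[0,1)$ if one can take
$\chi'(s)=Cs^{-\theta}$.
\end{definition}

Exponent $\theta\ge1/2$ corresponds to the gauge $\min\{s^\theta,1\}$, and a smaller exponent implies
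exponent $1/2$. Suppose that $F$ is constant on a compact set and has the KL property at each of its
points. Then one function $\chi$ serves for all these points \cite[Lemma~6]{BST}. Hence one gauge
does, namely a gauge equal to $\min\{1/\chi'(s),\sqrt s\}$ near $0$.

\begin{definition}{\bf (Moduli and the integral test)}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with
$\omega(0)=0$ and $\omega(1)=1$. We say that $\phi'$ has modulus $\omega$ if on each compact interval
$|\phi'(t)-\phi'(t')|\le C\omega(|t-t'|)$ for some $C$. For $0<a\le1$, define $\beta_p(a)>0$ by
\begin{equation}\label{beta}
\beta_1(a)^2=\frac{a^3}{\omega(a)},\qquad\qquad \beta_p(a)\,\omega(\beta_p(a))=a^2\quad(p\ge2).
\end{equation}
For a gauge $\kappa$, put
\[
\mathcal I_p(\omega,\kappa):=\int_0^1\frac{ds}{\beta_p(\kappa(s))}.
\]
\end{definition}

By concavity, $\omega(t)/t$ is nonincreasing, and $t\le\omega(t)\le1$ on $[0,1]$. It follows that
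$\beta_p$ is increasing and that
\begin{equation}\label{betaprop}
a^2\le\beta_p(a)\le a,\qquad \beta_p(\lambda a)\ge\lambda^2\beta_p(a)\quad(0<\lambda\le1).
\end{equation}

\subsection{Extension Results}
In the next two lemmas, the constants depend only on $d$.

\begin{lemma}{\bf (Whitney--Glaeser extension; see \cite{DHLL})}\label{whitney}
Let an affine function $P_\zeta$ be given for each point $\zeta$ of a set $Z\subset\R^d$. Suppose that
for all $\zeta,\zeta'\in Z$,
\[
|P_\zeta(\zeta')-P_{\zeta'}(\zeta')|\le K\|\zeta-\zeta'\|^2,\qquad
\|\nabla P_\zeta-\nabla P_{\zeta'}\|\le K\|\zeta-\zeta'\|.
\]
Then there is a function $W$ on $\R^d$ with $CK$-Lipschitz gradient such that $W(\zeta)=P_\zeta(\zeta)$
and $\nabla W(\zeta)=\nabla P_\zeta$ on $Z$.
\end{lemma}

\begin{lemma}{\bf (Regularized distance \cite[Chapter VI, Theorem 2]{St})}\label{stein}
For a nonempty closed set $Z\subset\R^d$ there is a function $\rho$ with
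$c\dist(\cdot,Z)\le\rho\le C\dist(\cdot,Z)$ that is smooth off $Z$ and satisfies
$\|\nabla\rho\|\le C$ and $\|\nabla^2\rho\|\le C/\rho$ there.
\end{lemma}

We also use the following \emph{gluing principle}, which is proved by restricting to segments. A
continuous map on $\R^d$ that vanishes on a closed set and is locally $K$-Lipschitz off that set is
$K$-Lipschitz.

\section{The Method and Its Assumptions}\label{sec:method}
Let $z^{k,j}:=(x^{k+1},y_{<j}^{k+1},y_{\ge j}^k)$. We absorb the scalar step parameters of \cite{Y}
into the matrices.

\medskip
\noindent{\bf CPALM with $p$ composite blocks}
\begin{itemize}
\item[1.] Pick $z^0\in\dom F$.
\item[2.] For $k=0,1,\dots$ perform the following updates.
\begin{itemize}
\item[2.1.] $\displaystyle x^{k+1}\in\arg\min_x\Big\{f(x)+\langle\nabla_xH(z^k),x\rangle
+\tfrac12\|x-x^k\|_{A_k}^2\Big\}$.
\item[2.2.] For $j=1,\dots,p$, put $t_j^k=\psi_j(y_j^k)$, $w_j^k=\phi_j'(t_j^k)$ and
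\[
y_j^{k+1}=\arg\min_y\Big\{w_j^k\psi_j(y)+\langle\nabla_{y_j}H(z^{k,j}),y\rangle
+\tfrac12\|y-y_j^k\|_{B_k^j}^2\Big\}.
\]
\end{itemize}
\end{itemize}

The next three assumptions are in force throughout the paper.

\begin{assumption}
The function $f$ is proper, lower semicontinuous and bounded below, and $\inf F>-\infty$. The gradient
of $H$ is Lipschitz on bounded sets. Each partial gradient is globally Lipschitz in its own block,
with a constant that may depend on the other blocks.
\end{assumption}

\begin{assumption}\label{ass2}
Each $\phi_j:[0,\infty)\to\R$ is concave and differentiable, with $0<\phi_j'<\infty$. Each
$\psi_j:\R^{m_j}\to[0,\infty]$ is proper, lower semicontinuous, convex and $\nu$-Lipschitz on its
domain. We set $g_j=+\infty$ outside $\dom\psi_j$.
\end{assumption}

\begin{assumption}
There are $c_0,\bar c>0$ such that the symmetric matrix used in each block update has its spectrum in
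$[L+c_0,\bar c]$, where $L$ is the Lipschitz constant of the partial gradient in that update.
\end{assumption}

\begin{remark}
\begin{itemize}
\item[(i)] These conditions follow from the assumptions and the step rule of \cite{Y} without its
Assumption~2(iii), the local Lipschitz continuity of $\phi'$. They imply that $\phi_j'$ is continuous,
that $\dom\psi_j$ is closed, and that $g_j$ is Lipschitz on its domain.
\item[(ii)] The two-block display in \cite{Y} evaluates $\nabla_yH$ at $(x^k,y^k)$. The descent and
subgradient estimates there, and the multi-block method, use $x^{k+1}$. We follow the latter form.
\end{itemize}
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
In this section $\{z^k\}$ is a bounded CPALM sequence and $\Omega$ is its compact set of limit points.
Constants may depend on the problem and on the sequence. They do not depend on $k$ or on the
parameters $a$ and $r$ below.

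\subsection{Basic Properties}
Compare the value of each subproblem at its minimizer with its value at the current point. Together
with the descent lemma and the concavity of $\phi_j$, this shows that each block update lowers $F$ by
at least $c_0/2$ times its squared length. Hence $F(z^k)$ decreases to a limit $F_*$. Put
\[
r_k=F(z^k)-F_*,\qquad \delta_k=\sqrt{r_k-r_{k+1}},\qquad \sigma_k=\delta_{k-1}+\delta_k.
\]

\begin{lemma}{\bf (One-step estimates)}\label{basic}
We have $\|z^{k+1}-z^k\|\le C\delta_k$. For $k\ge1$ there is $v^k=(v_0^k,\dots,v_p^k)$, with
$v_0^k\in\partial f(x^k)$ and $v_j^k\in w_j^{k-1}\partial\psi_j(y_j^k)$, such that
\begin{gather}
\|v^k+\nabla H(z^k)\|\le C\delta_{k-1},\label{vk}\\
\big|g_j(y_j^{k+1})-g_j(y_j^k)-\langle v_j^k,y_j^{k+1}-y_j^k\rangle\big|\le C\sigma_k^2.\label{gk}
\end{gather}
Every point of $\Omega$ is critical, and $F=F_*$ on $\Omega$.
\end{lemma}

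\begin{proof}
The first claim is the decrease just noted, and \eqref{vk} follows from the optimality conditions of
the subproblems. The update of block $j$ changes $F$ by an amount in $[-\delta_k^2,0]$. This amount equals
\[
g_j(y_j^{k+1})-g_j(y_j^k)+\langle\nabla_{y_j}H(z^{k,j}),y_j^{k+1}-y_j^k\rangle+O(\delta_k^2).
\]
Since $\|\nabla_{y_j}H(z^{k,j})+v_j^k\|\le C\sigma_k$, we obtain \eqref{gk}.

The last claim is proved as in \cite{BST,Y}. Let $z^k\to z^*$ along a subsequence. Comparing $x^k$ with
$x^*$ in Step 2.1 gives $\limsup f(x^k)\le f(x^*)$, so $F(z^k)\to F(z^*)$. The weights are bounded away
from zero, and $w_j^k-w_j^{k-1}\to0$ by uniform continuity. By \eqref{chain},
$(w_j^k/w_j^{k-1})v_j^k\in\partial g_j(y_j^k)$. Thus $\|\partial F(z^k)\|_-\to0$, and $z^*$ is critical.
\end{proof}

\subsection{Almost Critical Points Near the Iterates}
Without a Lipschitz bound on $\phi_j'$, a short step need not give a comparably small subgradient at
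an iterate. We therefore look for small subgradients at other points.

\begin{lemma}{\bf (An alternative for one block)}\label{alt}
There are constants $C_1$ and $C$ with the following property. Let $k\ge1$, $1\le j\le p$, and let $a>0$
satisfy $\sigma_k\le a$. Then either
\begin{equation}\label{steep}
|w_j^k-w_j^{k-1}|>a,\qquad (w_j^k-w_j^{k-1})(w_j^{k+1}-w_j^k)>0,\qquad
a\,|t_j^{k+1}-t_j^k|\le C_1\sigma_k^2,
\end{equation}
or there is a point $\hat y$ with
\begin{equation}\label{wit}
\|\hat y-y_j^k\|\le Ca,\qquad \dist(v_j^k,\partial g_j(\hat y))\le Ca,\qquad
g_j(\hat y)\ge g_j(y_j^k)+\langle v_j^k,\hat y-y_j^k\rangle-Ca^2.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$. Write $y,t,v$ for the quantities at time $k$ and $y',t',v'$ for those at time $k+1$.
Write $w^-,w,w^+$ for $w^{k-1},w^k,w^{k+1}$, and $\sigma$ for $\sigma_k$. By Lemma~\ref{basic},
$\|y'-y\|+\|v'-v\|\le C\sigma$. Concavity, the inclusion $v'\in w\partial\psi(y')$ and \eqref{gk} give
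\begin{equation}\label{sandwich}
g(y')-g(y)\le w(t'-t)\le\langle v',y'-y\rangle\le g(y')-g(y)+C\sigma^2.
\end{equation}
For every $\lambda$ between $w^-$ and $w$, and every point $\eta$, we claim that
\begin{equation}\label{approx}
\lambda(\psi(\eta)-t)\ge\langle v,\eta-y\rangle-C\sigma\|\eta-y\|-C\sigma^2.
\end{equation}
For $\lambda=w^-$, this follows from $v\in w^-\partial\psi(y)$. For $\lambda=w$, add the inequalities
$w(\psi(\eta)-t')\ge\langle v',\eta-y'\rangle$ and $w(t'-t)\ge\langle v',y'-y\rangle-C\sigma^2$, the
second of which comes from \eqref{sandwich}. The claim follows because \eqref{approx} is affine in
$\lambda$. We now treat the failure of each condition in \eqref{steep}.

\emph{Case 1: $|w-w^-|\le a$.} Take $\hat y=y$. By \eqref{chain}, $(w/w^-)v\in\partial g(y)$. This vector
is within $Ca$ of $v$, since $v$ and $1/w^-$ are bounded.

\emph{Case 2: $(w-w^-)(w^+-w)\le0$.} For $s\in[0,1]$, put
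\[
\lambda_s=(1-s)w^-+sw,\qquad q_s=(1-s)(y+v)+s(y'+v'),\qquad y_s=\prox_{\lambda_s\psi}(q_s).
\]
The path $y_s$ is continuous and joins $y$ to $y'$. The continuous function
$\phi'(\psi(y_s))-\lambda_s$ equals $w-w^-$ at $0$ and $w^+-w$ at $1$, so it vanishes at some $s$.
Take $\hat y=y_s$ and $\hat v=q_s-\hat y$. Then
\[
\hat v\in\lambda_s\partial\psi(\hat y)\subset\partial g(\hat y),\qquad
\|\hat v-v+(\hat y-y)\|\le C\sigma.
\]
The subgradient inequality yields
\[
\lambda_s(\psi(\hat y)-t)\le\langle\hat v,\hat y-y\rangle
\le\langle v,\hat y-y\rangle-\|\hat y-y\|^2+C\sigma\|\hat y-y\|.
\]
Comparison with \eqref{approx} gives $\|\hat y-y\|\le C\sigma$, and hence $\|\hat v-v\|\le C\sigma$.
By concavity, $g(\hat y)-g(y)\ge\phi'(\psi(\hat y))(\psi(\hat y)-t)=\lambda_s(\psi(\hat y)-t)$.
So \eqref{approx} also gives the last part of \eqref{wit}.

\emph{Case 3: $a|t'-t|>C_1\sigma^2$.} Let $I$ be the closed interval between $t$ and $t'$, and let
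$\hat t$ be its midpoint. The convex function $\tau\mapsto\phi(t)+w(\tau-t)-\phi(\tau)$ vanishes at $t$,
and by \eqref{sandwich} it is at most $C\sigma^2$ at $t'$. It is therefore at most $C\sigma^2$ on $I$.
With \eqref{approx}, this shows that
\begin{equation}\label{slab}
g(\eta)-g(y)\ge\langle v,\eta-y\rangle-C\sigma\|\eta-y\|-C\sigma^2\qquad\text{if }\psi(\eta)\in I.
\end{equation}
On the closed set $\psi^{-1}(I)$, consider the continuous function
\[
\Theta(\eta)=g(\eta)-g(y)-\langle v,\eta-y\rangle+\|\eta-y\|^2+a|\psi(\eta)-\hat t|.
\]
By \eqref{slab}, $\Theta(\eta)\ge\frac12\|\eta-y\|^2+a|\psi(\eta)-\hat t|-C\sigma^2$, so $\Theta$ has a
minimizer $\hat y$. Some point $\eta_0=y+s(y'-y)$ with $s\in[0,1]$ satisfies $\psi(\eta_0)=\hat t$. At
this point,
\[
g(\eta_0)-g(y)\le w(\psi(\eta_0)-t)\le sw(t'-t)\le\langle v,\eta_0-y\rangle+C\sigma^2,
\]
so $\Theta(\eta_0)\le C\sigma^2$. Consequently,
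\[
\tfrac12\|\hat y-y\|^2+a|\psi(\hat y)-\hat t|\le C'\sigma^2,
\]
where $C'$ does not depend on $C_1$. Choose $C_1=2C'$. Then $\psi(\hat y)$ is interior to $I$. Since
$\psi$ is $\nu$-Lipschitz on its domain, $\hat y$ is an unconstrained local minimizer of
\[
\eta\mapsto g(\eta)-\langle v,\eta\rangle+\|\eta-y\|^2+a\nu\|\eta-\hat y\|.
\]
Thus $\dist(v,\partial g(\hat y))\le2\|\hat y-y\|+a\nu\le Ca$. The last part of \eqref{wit} follows from
\eqref{slab}.
\end{proof}

For the rest of this section, suppose that $F$ has the KL property with gauge $\kappa$ at every point of
$\Omega$. If some $r_k$ is zero, the sequence is eventually constant, so we also suppose that $r_k>0$ for
all $k$. By compactness,
\begin{equation}\label{ukl}
\|\partial F(z)\|_-\ge c\,\kappa(F(z)-F_*)
\end{equation}
whenever $z$ is close to $\Omega$ and $F(z)-F_*$ is positive and small.

\begin{lemma}{\bf (One weight moves monotonically)}\label{window}
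There is $c_1\in(0,1]$ such that the following holds for all small $r>0$, with $a=c_1\kappa(r/2)$. Let $J$
be an interval of positive integers on which $r\le r_k<2r$, and suppose that $\sum_{k\in J}\sigma_k\le a$.
Then some block $j$ satisfies \eqref{steep} at every $k\in J$.
\end{lemma}

\begin{proof}
Otherwise, Lemma~\ref{alt} gives for each $j$ a time $k_j\in J$ and a point $\hat y_j$ satisfying
\eqref{wit} at that time. Let $i=\min J$, $\bar v=-\nabla H(z^i)$ and
$\hat z=(x^i,\hat y_1,\dots,\hat y_p)$. For $k\in J$, Lemma~\ref{basic} gives
$\|z^k-z^i\|+\|v^k-\bar v\|\le Ca$. Hence
\[
\|\hat z-z^i\|\le Ca,\qquad \|\partial F(\hat z)\|_-\le Ca,\qquad F(\hat z)-F_*\le2r+Ca.
\]
Summing \eqref{gk} over $i\le k<k_j$ and adding the last part of \eqref{wit}, we get
\[
g_j(\hat y_j)\ge g_j(y_j^i)+\langle\bar v_j,\hat y_j-y_j^i\rangle-Ca^2.
\]
We also have $H(\hat z)\ge H(z^i)-\langle\bar v,\hat z-z^i\rangle-Ca^2$. The linear terms cancel, so
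$F(\hat z)-F_*\ge r-Ca^2$. Since $a^2\le c_1^2r$, this is at least $r/2$ when $c_1$ is small.

If $r$ is small, then $i$ is large and \eqref{ukl} applies at $\hat z$. It gives
$c\kappa(r/2)\le Cc_1\kappa(r/2)$, which is false for small $c_1$.
\end{proof}

\subsection{Convergence Under the Integral Test}
\begin{lemma}{\bf (Time needed to halve the gap)}\label{count}
Suppose also that every $\phi_j'$ has modulus $\omega$. Then, for all small $r>0$,
\[
\#\{k:\ r\le r_k<2r\}\le\frac{Cr}{\beta_p(\kappa(r/2))^2}.
\]
\end{lemma}

\begin{proof}
Let $a=c_1\kappa(r/2)$, so that $a^2\le r$. The indices in question form a finite interval. Remove its two
endpoints, call the remainder $\mathcal J$, and let $K=\#\mathcal J$. By \eqref{betaprop}, it suffices to
prove $K\le Cr/\beta_p(a)^2$ when $K\ge1$. Note that $\sum_{\mathcal J}\sigma_k^2\le4r$.

Call a subinterval $J=\{i,\dots,l\}$ of $\mathcal J$ a \emph{run} if it is a singleton or if some block $j$
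satisfies \eqref{steep} throughout $J$. In the second case, the increments of $w_j$ have one sign and
exceed $a$ in size. Thus
\[
(l-i)\,a\le|w_j^l-w_j^i|\le C\omega(|t_j^l-t_j^i|)\le C\omega\Big(a^{-1}\sum_{k\in J}\sigma_k^2\Big).
\]
The resulting bound on $l-i$ is trivial for singletons. If $\mathcal J$ is partitioned into $N$ runs,
Jensen's inequality gives
\begin{equation}\label{jensen}
K\le N+\frac{CN}{a}\,\omega\Big(\frac{4r}{Na}\Big).
\end{equation}
The right side is nondecreasing in $N$, so $N$ may be replaced by any real upper bound.

Let $p=1$. At most $4r/a^2$ indices have $\sigma_k>a$. At every other index, the only composite block
satisfies \eqref{steep}, by Lemma~\ref{window} with $J=\{k\}$. So there is a partition with
$N\le8r/a^2+1\le9r/a^2$. Since $\omega(a)\ge a$, \eqref{jensen} gives
$K\le Cr\omega(a)/a^3=Cr/\beta_1(a)^2$.

Let $p\ge2$. Partition $\mathcal J$ from left to right. Each time, take the longest interval with
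$\sum\sigma_k\le a$, or a singleton if there is no such interval. By Lemma~\ref{window}, the pieces are
runs. Any two consecutive pieces together have $\sum\sigma_k>a$, while
$\sum_{\mathcal J}\sigma_k\le2\sqrt{Kr}$. With $h=\sqrt{r/K}$, it follows that
\[
N\le1+4\sqrt{Kr}/a\le5Kh/a.
\]
Now \eqref{jensen} gives $1\le5h/a+Ch\omega(h)/a^2$. Since $h^2\le h\omega(h)$, we obtain
$h\omega(h)\ge(ca)^2$ for some $c\le1$. Thus $h\ge\beta_p(ca)\ge c^2\beta_p(a)$, which is the required bound.
\end{proof}

\begin{theorem}{\bf (Convergence)}\label{thm:conv}
Let $\{z^k\}$ be a bounded CPALM sequence. Suppose that every $\phi_j'$ has modulus $\omega$, and that $F$
has the KL property with gauge $\kappa$ at the limit points of the sequence. If
$\mathcal I_p(\omega,\kappa)<\infty$, then $\sum_k\|z^{k+1}-z^k\|<\infty$ and $z^k$ converges to a
critical point of $F$.
\end{theorem}

\begin{proof}
The indices with $r\le r_k<2r$ satisfy $\sum\delta_k^2\le2r$. For small $r$, the Cauchy--Schwarz
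inequality and Lemma~\ref{count} give
\[
\sum_{k:\ r\le r_k<2r}\delta_k\le\frac{Cr}{\beta_p(\kappa(r/2))}
\le C\int_{r/4}^{r/2}\frac{ds}{\beta_p(\kappa(s))}.
\]
Sum over $r=2^{-n}$ for large $n$, and apply Lemma~\ref{basic}.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:examples}
We first prescribe the iterates and then fit an objective to them. This is a familiar device
\cite{CGT,BP}, and so is nonconvergence along a spiral \cite{AMA}. The additional difficulty here is that
the fitted function must satisfy a KL inequality away from the iterates too. In this section $C$ depends
only on $p$, and $C_\eps$ depends only on $p$ and $\eps$.

\subsection{Realizing a Prescribed Sequence}
Let $\phi$ be as in Assumption~\ref{ass2}, with $\phi(0)=0$, and let $Y=[0,\phi(T)]$ for some $T>0$. Define
$\psi=\phi^{-1}$ on $Y$ and $\psi=+\infty$ elsewhere. Then $\psi$ satisfies Assumption~\ref{ass2}, and
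$\phi(\psi(y))=y$ on $Y$. The derivative $\psi'=1/(\phi'\circ\psi)$ is positive, continuous and
nondecreasing. Hence
\[
M(y):=y+\log\psi'(y)
\]
is continuous and increasing on $Y$, and $|M(y)-M(y')|\ge|y-y'|$. We apply $M$ to vectors coordinatewise.

\begin{definition}{\bf (Schedules)}
Consider a sequence $\{y^k\}_{k\ge0}$ in $Y^p$, a partition of the positive integers into consecutive
nonempty finite intervals $S_1,S_2,\dots$ (the \emph{stages}), and positive numbers with
\[
b_n\le a_n\le2^{-n},\qquad a_{n+1}\le a_n,\qquad E_{n+1}\le E_n/4.
\]
Let $\mu^k=M(y^k)$. For $k\in S_n$, put
\begin{equation}\label{D}
D_k=b_n+a_n^2+\|\Delta y^k\|+\|\Delta\mu^{k+1}-\Delta\mu^k\|,
\end{equation}
except that $D_k=5a_n$ at the last index of $S_n$. These data form a \emph{schedule} if:
\begin{itemize}
\item[(S1)] for $k\in S_n$, $\|\Delta\mu^k\|=a_n$, and $y^{k-1}$ and $y^k$ are at distance at least $a_n$
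from the boundary of $Y^p$;
\item[(S2)] $\sum_{k\in S_n}(D_k^2+a_n\|\Delta y^k\|)\le E_n$ for all $n$;
\item[(S3)] $\sup_n\sum_{k\in S_n}D_k<\infty$.
\end{itemize}
\end{definition}
By (S1), every $D_k$ with $k\in S_n$ lies between the right side of \eqref{D} and $5a_n$.

\begin{proposition}{\bf (Realization)}\label{real}
Let $0<L<1$. There is $C_0\ge1$, depending only on $p$ and $L$, with the following property. For every
schedule there is $H:\R^3\times\R^p\to\R$ with $L$-Lipschitz gradient such that problem \eqref{prob}, with
$f=0$, $\phi_j=\phi$ and $\psi_j=\psi$, satisfies the following.
\begin{itemize}
\item[(i)] $F\ge0$. At each point with $0<F<\infty$, the slope $\varrho=\|\partial F\|_-$ satisfies
\begin{equation}\label{dich}
F\le C_0\varrho^2,\qquad\text{or}\qquad a_n\le C_0\varrho\ \text{ and }\ F\le C_0E_n\ \text{ for some }n.
\end{equation}
\item[(ii)] CPALM with identity matrices has a bounded sequence $\{z^k\}_{k\ge k_0}$ with $F(z^k)\to0$ and
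\[
F(z^k)\ge\sum_nb_n^2\,\#\{l\in S_n:\ l\ge k\}.
\]
\item[(iii)] If $\sum_nb_n\,\#S_n=\infty$, then the first block of this sequence accumulates at every
point of a circle.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1/2]$. It will be chosen in Step 3 in terms of $p$ and $L$ only.

\emph{Step 1: the path of the first block.} Define the slowly varying step lengths
\[
d_k=\eps^{-1}\sup_{i\ge1}\,(1+\eps)^{-|k-i|}D_i.
\]
Then $D_k\le\eps d_k$ and $(1+\eps)^{-1}\le d_{k+1}/d_k\le1+\eps$. Let $\xi_k=1+\sum_{l<k}d_l$. For
$k\in S_n$, we claim that
\begin{equation}\label{env}
d_k\le5\eps^{-1}(1+\eps)^{-n},\qquad \xi_k=O(n),\qquad \sum_{l\ge k}d_l^2\le C_\eps(d_k^2+E_n),
\end{equation}
where the constant in $O(\cdot)$ may depend on $\eps$ and the schedule. If $i\in S_{n'}$, then
$|k-i|\ge|n-n'|$ and $D_i\le5\cdot2^{-n'}$, which proves the first bound. For the other two, split the
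supremum at $i=k$ to get
\begin{align*}
\eps d_l&\le\sum_{i\le k}(1+\eps)^{-|l-i|}D_i+5(1+\eps)^{-(k-l)}&&(l<k),\\
d_l^2&\le(1+\eps)^{-2(l-k)}d_k^2+\eps^{-2}\sum_{i\ge k}(1+\eps)^{-2|l-i|}D_i^2&&(l\ge k).
\end{align*}
Sum over $l$, and use (S3) and (S2) respectively.

Let $\Gamma(\xi)=(1+1/\xi)(\cos\xi,\sin\xi)$ for $\xi\ge1$, and put $X^k=\Gamma(\xi_k)$. The first two
derivatives of $\Gamma$ are bounded. Comparing angles in the first case and radii in the second, we find
\begin{equation}\label{spiral}
\|\Gamma(\xi')-\Gamma(\xi)\|\ge
\begin{cases}(\xi'-\xi)/2,&0\le\xi'-\xi\le1,\\ 1/(2\xi^2),&\xi'-\xi\ge1.\end{cases}
\end{equation}
From now on $k\ge k_0$, where $k_0$ is so large that $d_k\le\eps$ for all such $k$. Then
$d_k/2\le\|\Delta X^{k+1}\|\le Cd_k$ and $\|\Delta X^{k+2}-\Delta X^{k+1}\|\le C\eps d_k$.

\emph{Step 2: interpolation.} Define $s^k\in\R^p$ by
\begin{equation}\label{force}
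s_j^k=\frac{\psi'(y_j^k)}{\psi'(y_j^{k-1})}-1+\Delta y_j^k.
\end{equation}
The number $s_j^k$ has the sign of $\Delta y_j^k$. Since $|e^\tau-1-\tau|\le\tau^2$ for $|\tau|\le1$, we
have $\|s^k-\Delta\mu^k\|\le a_n^2$ for $k\in S_n$. Therefore
\[
a_n/2\le\|s^k\|\le2a_n,\qquad \|s^{k+1}-s^k\|\le2D_k\le2\eps d_k.
\]
For $\zeta=(X,y)\in\R^2\times\R^p$, put
\begin{gather*}
G_k=(-\Delta X^{k+1},-s^k),\qquad
r_k=\sum_{l>k}\big(\|\Delta X^l\|^2+\langle s^l,\Delta y^l\rangle\big),\\
P_k(\zeta)=r_k+\langle G_k,\zeta-(X^k,y^k)\rangle,\qquad
Z_k=\{X^k\}\times\prod_{j=1}^p[y_j^{k-1},y_j^k],
\end{gather*}
where brackets denote segments. The sets $Z_k$ are disjoint, and $P_{k+1}-P_k$ vanishes at
$(X^{k+1},y^k)\in Z_{k+1}$. For $k\in S_n$, the estimates above and (S2) give
\begin{equation}\label{jets}
\|G_{k+1}-G_k\|\le C\eps d_k,\qquad r_k\le C_\eps(d_k^2+E_n),\qquad
r_k\le P_k\le r_k+2a_n^2\ \text{ on }Z_k.
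\end{equation}

Attach $P_k$ to each point of $Z_k$. We verify the hypothesis of Lemma~\ref{whitney} on
$Z=\bigcup_{k\ge k_0}Z_k$, with $K=C\eps$. Let $\zeta\in Z_k$ and $\zeta'\in Z_l$, where $k<l$ and
$k\in S_n$. Put $\ell=\xi_l-\xi_k$.

Suppose that $\ell\le1$. Then $\|\zeta-\zeta'\|\ge\ell/2$. The set $Z_k\cup\dots\cup Z_l$ has diameter at
most $C\ell$, because $\|\Delta y^i\|\le d_i$ and $d_l\le2d_{l-1}$. Summing $P_{i+1}-P_i$ over $k\le i<l$
gives $\|G_l-G_k\|\le C\eps\ell$, and $|P_l-P_k|\le C\eps\ell^2$ on this set.

Suppose that $\ell>1$. By \eqref{env} and \eqref{spiral}, $\|\zeta-\zeta'\|^{-1}=O(n^2)$. On the other
hand, $G_k$, $G_l$ and the values of $P_k$ and $P_l$ on the bounded set $Z$ are $O((1+\eps)^{-n})$. So the
required inequalities hold once $k_0$ is large enough.

Let $W$ be the resulting extension. Its gradient is $C\eps$-Lipschitz. The set $Z_\infty=\bar Z\setminus Z$
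is the closed set of limit points of $(X^k,y^k)$, and $W$ and $\nabla W$ vanish on it. We also have
\begin{equation}\label{selfb}
\|\nabla W\|^2\le C\eps W\qquad\text{on }\bar Z.
\end{equation}
Indeed, on $Z_k$ we have $W\ge\frac14\sum_{l\ge k}d_l^2$. This sum is at least $d_k^2/(2\eps)$ by slow
variation, and it is at least $a_n^2/\eps^2$ because it includes the last index of $S_n$.

\emph{Step 3: removing unwanted critical points.} We add a scalar variable $u$ to the first block, so that
$x=(X,u)$. Let $\rho$ be the regularized distance to $\bar Z$, and define
\[
R=\sqrt{\rho(\zeta)^2+u^2},\qquad U=W(\zeta)+\eps uR,\qquad
\Phi=\max_{0\le\lambda\le1}\Big\{\lambda U-\frac{\lambda^2}{2}\eps R^2\Big\}\ge0.
\]
By Lemma~\ref{stein} and the gluing principle, $R^2$ has a $C$-Lipschitz gradient, and
$\|\nabla(R^2)\|\le CR$. Where $R>0$, it follows that $\|\nabla R\|\le C$ and, almost everywhere,
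$\|\nabla^2R\|\le C/R$. So $uR$ also has a $C$-Lipschitz gradient, which vanishes where $R=0$.

Let $\bar\zeta$ be a point of $\bar Z$ nearest to $\zeta$. Let $G=\nabla W(\bar\zeta)$, extended by a zero
$u$-component. Then
\begin{equation}\label{taylor}
\|\nabla U-G\|\le C\eps R,\qquad |U-W(\bar\zeta)|\le C\|G\|R+C\eps R^2.
\end{equation}
If $U\le\eps R^2$, then \eqref{selfb} and \eqref{taylor} give $\|G\|^2\le C\eps(\|G\|R+\eps R^2)$, so
$\|G\|\le C\eps R$. Thus
\begin{equation}\label{low}
\|\nabla U\|\le C\eps R\qquad\text{wherever }U\le\eps R^2.
\end{equation}

Where $R>0$, the maximizer $\lambda$ is the projection of $U/(\eps R^2)$ onto $[0,1]$. Near each point of
$Z\times\{0\}$ it equals $1$. So, off $Z_\infty\times\{0\}$, the function $\lambda$ is locally Lipschitz and
\[
\nabla\Phi=\lambda\nabla U-\tfrac12\lambda^2\eps\nabla(R^2).
\]
Almost everywhere, $\nabla\lambda=0$ unless $0<U<\eps R^2$. In that region \eqref{low} gives
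$\|\nabla\lambda\|\le C/R$, and $\nabla\lambda$ multiplies terms of size at most $C\eps R$. Hence
$\nabla\Phi$ is locally $C\eps$-Lipschitz off $Z_\infty\times\{0\}$. On that set $U$, $\nabla U$ and $R$
vanish, so $\Phi$ is $C^1$ and its gradient vanishes there. By the gluing principle, $\nabla\Phi$ is
$C\eps$-Lipschitz everywhere. Fix $\eps$ so that this constant is at most $L$, and set
\[
H=\Phi-\sum_{j=1}^py_j.
\]
Then $F=\Phi$ on $\R^3\times Y^p$, and $F=+\infty$ elsewhere.

\emph{Step 4: proof of (i).} The constraint $y\in Y^p$ does not affect the $X$- and $u$-components of
subgradients. Where $R>0$, we therefore have
\[
\varrho\ge\partial_u\Phi=\lambda\eps\Big(R+\frac{u^2}{R}-\lambda u\Big)\ge\tfrac34\lambda\eps R.
\]
Consider a point with $0<F<\infty$. If $\lambda<1$, then $F=\frac12\lambda^2\eps R^2\le\varrho^2/\eps$.

Now let $\lambda=1$. Then $R\le C_\eps\varrho$ and $\|\nabla\Phi-G\|\le C\eps R$. If
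$\bar\zeta\in Z_\infty$, then \eqref{taylor} gives $F\le U\le C_\eps\varrho^2$. Otherwise
$\bar\zeta\in Z_k$ with $k\in S_n$, and the $X$-component shows that $d_k\le C_\eps\varrho$. We also have
$a_n\le C_\eps\varrho$. If $y$ is interior to $Y^p$, this follows from the $y$-component. If $y$ is on the
boundary, it follows from (S1), since then $a_n\le\|\zeta-\bar\zeta\|\le CR$. Hence
$\|G\|\le C_\eps\varrho$, and \eqref{jets} and \eqref{taylor} give $F\le U\le C_\eps(E_n+\varrho^2)$. This
proves \eqref{dich}.

\emph{Step 5: proof of (ii) and (iii).} Put $z^k=((X^k,0),y^k)$. On $Z_k\times\{0\}$ we have $\Phi=P_k$ and
$\nabla\Phi=G_k$, with zero $u$-component. So Step 2.1 of CPALM sends $(X^k,0)$ to $(X^{k+1},0)$. The
intermediate points $z^{k,j}$ of our sequence lie in $Z_{k+1}\times\{0\}$, where
$\partial_{y_j}H=-1-s_j^{k+1}$. Since $w_j^k=1/\psi'(y_j^k)$, equation \eqref{force} at time $k+1$ is exactly
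the optimality condition of Step 2.2 at $y_j^{k+1}$. Thus $\{z^k\}$ is a bounded CPALM sequence with
$F(z^k)=r_k\to0$.

For $l\in S_n$ with $l\ge k_0$, we have $\|\Delta X^{l+1}\|\ge d_l/2\ge b_n$, which proves (ii). Under the
hypothesis of (iii), $\xi_k\to\infty$ while $d_k\to0$. So $X^k$ accumulates at every point of the unit circle.
\end{proof}

\begin{remark}\label{rem:ex}
\begin{itemize}
\item[(i)] By \eqref{dich}, every critical point is a zero of $F$, and hence a global minimizer. Near any
other point of $\dom F$ the slope is bounded away from zero, so the KL property holds there with every
gauge. Only the zeros of $F$ need to be checked below.
\item[(ii)] Since $L$ is arbitrarily small, identity matrices agree with the step rule of \cite{Y} for any
prescribed safety factors $\gamma>1$: use $1/\gamma$ as the Lipschitz constant of the block.
\end{itemize}
\end{remark}

\subsection{Two Kinds of Loops}
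Write $a=a_n$ and $b=b_n$, and suppose that $a^2\le b\le a$. We use two closed paths for $\mu$, both with
steps of length $a$. Coordinates that are not mentioned stay fixed.
\begin{itemize}
\item[(A)] The coordinate $\mu_1$ takes $N$ steps in one direction and $N$ steps back, where
$a^2/(2b^2)\le N\le a^2/b^2$. Meanwhile $y_1$ stays in an interval of length $a$.
\item[(B)] The pair $(\mu_1,\mu_2)$ takes the steps $a(\cos\frac{2\pi i}{N},\sin\frac{2\pi i}{N})$,
$i=1,\dots,N$, where $N=\lfloor2a/b\rfloor\ge2$. Meanwhile $y_1$ and $y_2$ stay in intervals of length $2b$.
\end{itemize}
Either loop has at most $2a^2/b^2$ steps.

\begin{lemma}{\bf (Cost of a loop)}\label{loops}
Suppose that the last $K$ steps of stage $n$ consist of repetitions of one of these loops. These steps
contribute at most $C(Kb^2+a^2)$ to the sum in (S2), and at most $C(Kb+a)$ to the sum in (S3).
\end{lemma}

\begin{proof}
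The terms $Ca^2$ and $Ca$ account for the last index. At the other indices, $b+a^2\le2b$ and
$\|\Delta y^k\|^2\le a\|\Delta y^k\|$.

In loop (A), $\sum\|\Delta y^k\|\le2a$. Only two second differences of $\mu$ are nonzero, and each has norm
$2a$. Since $a^2\le2Nb^2$ and $a\le2Nb$, one loop contributes at most $CNb^2$ and $CNb$ to the two sums.

In loop (B), each coordinate has at most three monotone pieces, so $\sum\|\Delta y^k\|\le12b$. Since
$a\le Nb$, each second difference has norm at most $2\pi a/N\le2\pi b$, and $ab\le Nb^2$. One loop again
contributes at most $CNb^2$ and $CNb$.
\end{proof}

\subsection{Sharpness}
\begin{theorem}{\bf (Necessity of the integral test)}\label{thm:sharp}
Let $p\ge1$, let $\omega$ be a modulus and let $\kappa$ be a gauge, with
$\mathcal I_p(\omega,\kappa)=\infty$. There is a problem \eqref{prob} on $\R^3\times\R^p$ such that every
$\phi_j'$ has modulus $\omega$, $F$ has the KL property with gauge $\kappa$ at every point of its domain,
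and some bounded CPALM sequence does not converge.
\end{theorem}

\begin{proof}
Let $m(y)=\operatorname{sign}(y-1)\,\omega(\min\{|y-1|,1\})$, and let $\phi$ be the inverse of
$y\mapsto\int_0^ye^{m(\tau)}d\tau$ on $[0,\infty)$. Then $\phi$ is concave and Lipschitz, and
$\phi'=e^{-m\circ\phi}$. Since $|m(y)-m(y')|\le2\omega(|y-y'|)$, the derivative $\phi'$ has modulus $\omega$.
Take $Y=[0,2]$, so that $M(y)=y+m(y)$.

For a constant $\Lambda\ge1$ to be fixed below, put
\[
a_n=\min\{2^{-n},\kappa(\Lambda4^{-n})\},\qquad b_n=\beta_p(a_n).
\]
Every loop starts at $\mu=y=(1,\dots,1)$. If $p=1$, use loop (A), going upward first, with
$N=\lfloor a_n^2/b_n^2\rfloor$. By \eqref{beta}, $Na_n\le\omega(a_n)$, so $y_1\in[1,1+a_n]$. If $p\ge2$, use
loop (B). Its vertices lie within $Na_n/2\le a_n^2/b_n=\omega(b_n)$ of the starting point, so
$y_1,y_2\in[1-b_n,1+b_n]$. In both cases (S1) holds.

In stage $n$, repeat the loop the least number of times for which the number $K_n$ of steps satisfies
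\begin{equation}\label{Kn}
K_n\ge\min\{4^{-n}/b_n^2,\ 1/b_n\}.
\end{equation}
Then $K_nb_n^2\le3\cdot4^{-n}$ and $K_nb_n\le3$. By Lemma~\ref{loops}, we have a schedule with
$E_n=C_24^{-n}$, where $C_2\ge1$ does not depend on $\Lambda$. Fix $L\in(0,1)$, set $\Lambda=C_0C_2$, and
apply Proposition~\ref{real}.

In the first case of \eqref{dich}, $\kappa(F)\le\sqrt F\le\sqrt{C_0}\,\varrho$. In the second case,
\[
\kappa(F)\le\kappa(\Lambda4^{-n})\le\sqrt\Lambda\,a_n\le\sqrt\Lambda\,C_0\varrho.
\]
By Remark~\ref{rem:ex}, $F$ has the KL property with gauge $\kappa$ on its domain. Finally,
\[
\int_{\Lambda4^{-n}}^{\Lambda4^{1-n}}\frac{ds}{\beta_p(\kappa(s))}\le\frac{3\Lambda4^{-n}}{b_n}.
\]
Since $\mathcal I_p(\omega,\kappa)=\infty$, we get $\sum_n4^{-n}/b_n=\infty$. Hence
$\sum_nK_nb_n\ge\sum_n\min\{4^{-n}/b_n,1\}=\infty$, and Proposition~\ref{real}(iii) applies.
\end{proof}

In the preceding proof we were free to choose $\phi$. In the next theorem it is given.

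\begin{theorem}{\bf (Characterization of the outer functions)}\label{thm:every}
Fix $p\ge1$ and a concave differentiable function $\phi:[0,\infty)\to\R$ with $0<\phi'<\infty$. The
following are equivalent.
\begin{itemize}
\item[(i)] $\phi'$ is locally Lipschitz on $[0,\infty)$.
\item[(ii)] For every problem \eqref{prob} in which $\phi_1=\dots=\phi_p=\phi$ and $F$ is a KL function,
every bounded CPALM sequence converges.
\end{itemize}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the theorem of \cite{Y}. It is also the case $\omega(t)=t$ of
Theorem~\ref{thm:conv}: then $\beta_p(a)=a$, and one gauge serves at all limit points.

Suppose that $\phi'$ is not Lipschitz on $[0,T]$. We may assume that $\phi(0)=0$. Since
$\phi'=\exp(\phi-M\circ\phi)$ on $[0,T]$, the function $M$ is not Lipschitz on $Y=[0,\phi(T)]$. By continuity,
it has arbitrarily large difference quotients on intervals interior to $Y$. When an interval is bisected,
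one of its halves has at least the same difference quotient. So there are closed intervals $I_n$, with
nonincreasing lengths $a_n$, such that
\[
a_n\le\min\{4^{-n},\dist(I_n,\R\setminus Y)\},\qquad \operatorname{length}M(I_n)\ge2\cdot16^na_n.
\]
These properties survive passing to a subsequence and renumbering. We may therefore assume that the $I_n$
tend to a point $y^*$, and that $M(I_n)$ lies within $4^{-n}$ of $M(y^*)$. Put $b_n=4^{-n}a_n$, so that
$a_n^2\le b_n\le a_n$.

Start with all coordinates of $y$ in $I_1$. Only $y_1$ will move. In stage $n$, first move $\mu_1$ toward
$M(I_n)$ in steps of length $a_n$, until it lies in that interval. This takes at most $5\cdot4^{-n}/a_n$
steps. During these steps $y_1$ stays in the convex hull of $I_{n-1}\cup I_n$, so (S1) holds. They
contribute at most $Cb_n$ to (S2) and at most $C4^{-n}$ to (S3).

Next, repeat loop (A) with $N=16^n$, in a direction that keeps $\mu_1$ in $M(I_n)$. Stop as soon as the
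completed loops have used at least $1/b_n$ steps. They then use at most $3/b_n$ steps. By
Lemma~\ref{loops}, we have a schedule with $E_n=Cb_n$ and $b_n\,\#S_n\ge1$.

Proposition~\ref{real} now gives a bounded sequence that does not converge. It remains to check the KL
property at the zeros of $F$. Put $E_n'=C_0E_n$. Since $\sum_nE_n'/a_n<\infty$, the function
\[
\chi(s)=2\sqrt{C_0s}+3C_0\sum_n\frac{E_n'}{a_n}\big(1-e^{-s/E_n'}\big)
\]
is continuous and concave, with $\chi(0)=0$. It is $C^1$ on $(0,\infty)$, because $e^{-s/E_n'}\le E_n'/s$.
We have $\chi'(s)\ge\sqrt{C_0/s}$ for all $s>0$, and $\chi'(s)\ge C_0/a_n$ for $s\le E_n'$. Thus
$\chi'(F)\varrho\ge1$ in both cases of \eqref{dich}.
\end{proof}

On all these examples, bounded PALM sequences converge by \cite{BST}. The failure is therefore caused by
the tangent approximation of $\phi$.

\subsection{H\"older Derivatives and Endpoint Cases}
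\begin{corollary}{\bf (Thresholds and rates)}\label{cor:holder}
Let $0<\alpha\le1$ and $1/2\le\theta<1$. Consider the problems \eqref{prob} in which the $\phi_j'$ are
locally $\alpha$-H\"older and $F$ has KL exponent $\theta$ at every point of $\dom\partial F$. Put
\[
\vartheta=\frac{(3-\alpha)\theta}{2}\quad(p=1),\qquad\qquad\vartheta=\frac{2\theta}{1+\alpha}\quad(p\ge2).
\]
\begin{itemize}
\item[(i)] All bounded CPALM sequences converge on all these problems if and only if $\vartheta<1$.
\item[(ii)] If $1/2<\vartheta<1$, then every bounded sequence satisfies
$F(z^k)-F_*=O(k^{-1/(2\vartheta-1)})$. On some problem in the class, a bounded sequence satisfies
$F(z^k)-F_*\ge c\,k^{-1/(2\vartheta-1)}$ for all large $k$.
\end{itemize}
\end{corollary}

\begin{proof}
For $\omega(t)=t^\alpha$ and $\kappa(s)=\min\{s^\theta,1\}$, we have $\beta_p(\kappa(s))=s^\vartheta$ on
$(0,1]$. So (i) follows from Theorems~\ref{thm:conv} and~\ref{thm:sharp}.

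Summing Lemma~\ref{count} over dyadic levels shows that only $O(r^{1-2\vartheta})$ indices have $r_k\ge r$.
This is the upper bound in (ii).

For the lower bound, take the problem built in the proof of Theorem~\ref{thm:sharp}. Divergence of the
integral was used there only at the very end. Now $b_n$ is of exact order $4^{-n\vartheta}$ with
$\vartheta<1$, so \eqref{Kn} gives $K_n\ge4^{-n}/b_n^2\ge c\,4^{n(2\vartheta-1)}$ for large $n$. If
$k\le K_n/2$, then Proposition~\ref{real}(ii) gives $F(z^k)\ge K_nb_n^2/2\ge4^{-n}/2$. Choose the least $n$
with $c\,4^{n(2\vartheta-1)}\ge2k$.
\end{proof}

Both thresholds for $\theta$ exceed $1/2$, so exponents $\theta<1/2$ also give convergence. This completes
statement (b) of the introduction. For example, when $\alpha=1/2$ the thresholds are $4/5$ for one composite
block and $3/4$ for several.

\begin{corollary}{\bf (Beyond H\"older continuity)}\label{cor:end}
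\begin{itemize}
\item[(i)] If $p=1$ and $F$ has KL exponent $\theta<2/3$, then every bounded CPALM sequence converges, with
no condition on $\phi_1$ beyond Assumption~\ref{ass2}. This is false for $\theta=2/3$.
\item[(ii)] Let $p\ge2$. Bounded sequences converge on all problems with KL exponent $1/2$ and derivatives
of modulus $\omega$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) We may assume that $\theta\ge1/2$. The proof of Theorem~\ref{thm:conv} uses the modulus only on one
compact interval, and the continuous function $\phi_1'$ has some modulus there. Since
$\beta_1(a)\ge a^{3/2}$, the integral is finite for $\theta<2/3$. For $\theta=2/3$, take
$\omega(t)=2/(2+\log(1/t))$ on $(0,1]$ and $\omega(t)=1$ for $t\ge1$. Then
$\mathcal I_1=\int_0^1\sqrt{\omega(s^{2/3})}\,ds/s=\infty$, and Theorem~\ref{thm:sharp} applies.

(ii) For $\kappa(s)=\min\{\sqrt s,1\}$, the substitution $s=t\omega(t)$ gives
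$\mathcal I_p=1+\int_0^1\omega(t)\,dt/t$. Apply Theorems~\ref{thm:conv} and~\ref{thm:sharp}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For arbitrary KL objectives, the Lipschitz hypothesis of \cite{Y} cannot be removed for even one outer
function with a positive, finite derivative. Once a gauge is fixed, the hypothesis can be weakened exactly as
far as the condition $\mathcal I_p(\omega,\kappa)<\infty$ allows, and the answer depends on whether there is
one composite block or several.

Our examples use an inner function adapted to $\phi$, so a fixed inner function such as a norm may allow
better thresholds. Our convergence proof uses the fact that different composite terms act on different
blocks, so it does not cover the overlapping terms permitted in \cite{RW}. For $p\ge2$, we have also not
treated exponents below $1/2$ together with moduli that fail the condition of Corollary~\ref{cor:end}(ii).

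\end{document}
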